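# How many principal components can be removed before learning a Gaussian graphical model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading principal components are often removed from data to control latent confounding before a Gaussian graphical model (GGM) is fitted. The number of confounders is unknown, and removing too many components is thought to erase the graph. We determine the cost of removing $k$ components from $n$ observations of $p\gtrsim n$ variables. The results hold for every $k$ from the confounder rank up to $n-O(\ln p)$, and for incoherent confounders of any strength. Over-correction biases covariances at order $k/\sqrt{np}$. In the precision matrix this bias falls on the diagonal, and the edges are biased only at order $k/p$. We find both leading constants. We then remove the bias using the sample eigenvalues alone. The resulting estimator has entrywise error $\sqrt{\ln p/(n-k)}$, and we prove a matching lower bound. In terms of rates, removing $k$ components therefore costs the same as discarding $k$ observations.

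## 1 Introduction

Networks among genes or financial assets are commonly estimated with a GGM, whose edges are the nonzero off-diagonal entries of a precision matrix $\Omega=\Sigma^{-1}$. Batch effects and market factors add a low-rank term to such data and create false edges. A popular remedy, PC-correction, deletes the top $k$ principal components before the graph is estimated (Parsana et al., 2019). Wang, Franks and Oh (2021) call the two-stage method PCA+GGM. They prove its convergence when $k$ equals the confounder rank $r$ and there is an eigengap.

In practice $r$ is unknown, and the choice of adjustment changes the network considerably (Cote et al., 2022). In their gene expression analysis, Wang, Franks and Oh use one half and one quarter of the estimated rank, for fear of deleting signal. This raises the question that we study: *what happens to the graph as $k$ increases from $r$ toward $n$?*

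For $p$ at least a constant multiple of $n$, our contributions are the following.

- We show that the corrected covariance matrix estimates $h_k(\Sigma)$, for a function $h_k$ that can be computed from the sample eigenvalues. The bound is non-asymptotic, holds simultaneously in $k$, and needs no eigengap.
- We deduce that PCA+GGM estimates $\Omega+b_kI+c_k\Sigma$, with $b_k\asymp k/\sqrt{np}$ and $c_k\asymp k/p$. The larger term does not affect the graph. When $p\gg n$, edges of constant strength can be recovered from only the last $O(\ln p)$ nonzero components.
- We invert $h_k$ to attain the rate of $n-k$ unconfounded observations. We prove that no method based on the corrected data and the eigenvalues does better.

Section 2 gives the model and reviews earlier work. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

For a matrix $A$, we write $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $\|A\|_{L_1}=\max_j\sum_i|A_{ij}|$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. The standard basis vectors are $e_j$, and $\mathrm i$ is the imaginary unit. Constants $C,C_0,C_1$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the number $\kappa$ in (2).

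## 2 Problem setup and review

### 2.1 Gaussian graphical models with confounders

We observe the $n\times p$ matrix

$$X=E+M, \tag{1}$$

where the rows of $E$ are independent $N(0,\Sigma)$ vectors. The confounding matrix $M$ is independent of $E$, and its rows lie in a fixed subspace of dimension $r\ge0$, with orthogonal projection $\Pi$. Its size and distribution are unrestricted. The usual model $\Sigma_{obs}=\Sigma+AA^\top$ is the case $M=ZA^\top$ with $Z$ standard Gaussian.

We assume

$$\|\Omega\|_{L_1}\le\kappa,\qquad \|\Sigma\|_{L_1}\le\kappa. \tag{2}$$

These norms also appear in the unconfounded analyses of Cai et al. (2011) and Ravikumar et al. (2011), respectively. The confounder enters our bounds only through its coherence

$$\mu=p\max_j\|\Pi e_j\|_2^2\ \ge r .$$

A bounded number of widespread confounders gives $\mu=O(1)$. We fix any number $\ell\ge\ln p+\mu$ and put

$$m=n-k,\qquad \delta_k=\sqrt{\ell/m},\qquad \gamma=\sqrt{n/\operatorname{Tr}\Sigma^2}\asymp\sqrt{n/p}.$$

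### 2.2 PCA+GGM

Write $X^\top X=\sum_{a=1}^n\lambda_av_av_a^\top$, where $\lambda_1>\dots>\lambda_n$ almost surely. The corrected data and covariance matrix are

$$X_k=X\sum_{a>k}v_av_a^\top,\qquad \hat\Sigma_k=\frac1{n-k}\sum_{a>k}\lambda_av_av_a^\top .$$

For the second stage we use CLIME (Cai et al., 2011), as in the theory of Wang, Franks and Oh. Given $S$ and $\tau$, it minimizes $\sum_{i,j}|\Theta_{ij}|$ subject to $\|S\Theta-I\|_\infty\le\tau$. It then symmetrizes by keeping whichever of $\Theta_{ij},\Theta_{ji}$ is smaller in modulus. We denote the output by $\mathrm{CLIME}(S,\tau)$.

### 2.3 Earlier work on overestimated ranks

Fan et al. (2013) observed in simulations that their residual covariance estimator tolerates an overestimated rank. Barigozzi and Cho (2020) and Fan and Liao (2022) obtained guarantees by modifying or replacing the principal components.

For ordinary PCA, the closest result is that of Liao et al. (2026), who prove that the extra eigenvectors are delocalized. They allow non-Gaussian noise, but require a fixed $k$, $p\asymp n$, and diverging factor strength. Even optimal delocalization bounds the entrywise effect of $k$ extra components only by about $k\ln p/n$. This is uninformative when $k\asymp n$.

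Shah et al. (2020) avoid choosing $k$ by setting all nonzero singular values to one. Their covariance bound has a bias term $n/p$, and they point out that $p\gg n$ helps with deconfounding.

Our proof uses the resolvent approximation behind the eigenvector formula of Ledoit and Péché (2011). Local versions are due to Knowles and Yin (2017) and, for $p\asymp n^a$ with $a>1$, to Ding and Wang (2023). Green and Romanov (2025) apply related limits to principal component regression. The form of the approximation is therefore known. Our technical contribution is an error bound for a sharp spectral cut that scales with the number of retained components, loses no factor $n^\epsilon$, and is uniform in $M$.

## 3 Theoretical analysis and comparisons

### 3.1 Convergence analysis for every rank

Let $\eta=B\ell\sqrt{p/n}$ for a constant $B$, and let $q(z)=\sum_{a=1}^n(\lambda_a-z)^{-1}$. Define

$$a_j=\frac1{\pi m}\int_{-\infty}^{\lambda_{k+1}}\operatorname{Im}\big[q(u+\mathrm i\eta)^j\big]\,du,\qquad h_k(x)=x+\sum_{j\ge2}(-1)^{j-1}a_jx^j. \tag{3}$$

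**Theorem 1.** *Assume (1) and (2). There are constants $B,C_0,C_1,C$ such that the following holds when $p\ge C_0n$. With probability at least $1-C/p$, for all $k$ with $r\le k\le n-C_0\ell$,*

$$\|\hat\Sigma_k-h_k(\Sigma)\|_\infty\le C_1\delta_k,\qquad |a_j|\le Cj(7\gamma)^{j-1}\frac{k+\ell}{n}\quad(j\ge2).$$

**Proof:** We approximate $X^\top(XX^\top-z)^{-1}X$ by $q(z)(\Omega+q(z)I)^{-1}$ and integrate over the retained spectrum. See Appendix A. ∎

**Theorem 2.** *Let $\hat\Omega_k=\mathrm{CLIME}(\hat\Sigma_k,2\kappa C_1\delta_k)$, $b_k=a_2$ and $c_k=a_2^2-a_3$. If $C_0$ is large enough, then on the event of Theorem 1 and for the same $k$,*

$$\|\hat\Omega_k-(\Omega+b_kI+c_k\Sigma)\|_\infty\le C\Big(\delta_k+\frac kp\sqrt{\frac np}\Big), \tag{4}$$

*where $|b_k|\le C(k+\ell)/\sqrt{np}$ and $|c_k|\le C(k+\ell)/p$. In particular,*

$$\max_{i\ne j}|(\hat\Omega_k-\Omega)_{ij}|\le C\Big(\sqrt{\frac{\ell}{n-k}}+\frac kp\Big). \tag{5}$$

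**Proof:** We expand $h_k(\Sigma)^{-1}$ in powers of $\Sigma$. See Appendix A. ∎

Thresholding $\hat\Omega_k$ recovers the signed graph whenever all edge weights exceed twice the bound (5). The reason that $b_k$ is absent from (5) is simple. To first order, over-correction replaces $\Sigma$ by $\Sigma-b_k\Sigma^2$. To the same order this equals $(\Omega+b_kI)^{-1}$, which has the same graph.

For $k=r=1$ and $\mu=O(1)$, (5) gives the rate $\sqrt{\ln p/n}$. Wang, Franks and Oh obtain this rate when the confounder is an eigenvector of $\Sigma$ and the eigengap is much larger than $p\sqrt{\ln p/n}$. Under (2) and $p\ge C_0n$, neither condition is needed.

Some condition on $p/n$ is necessary. Take $M=0$ and $\Sigma=I+\frac12(e_1e_2^\top+e_2e_1^\top)$, and let $n\to\infty$ with $p$ fixed. Removing one component changes the $(1,2)$ covariance from $1/2$ to $-1/4$.

### 3.2 The size of the bias

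For $\alpha\in(0,1)$, let $\xi_\alpha$ follow the semicircle density $\sqrt{4-\xi^2}/(2\pi)$, conditioned to lie below its $(1-\alpha)$-quantile.

**Theorem 3.** *Fix $\kappa$. Suppose that $p/n\to\infty$ and $\min(k,n-k)/\ell\to\infty$, and put $\alpha=k/n$. Then*

$$b_k=(1+o_P(1))\,|\mathbb E\xi_\alpha|\sqrt{\frac n{\operatorname{Tr}\Sigma^2}},\qquad c_k=(1+o_P(1))\,(1-\operatorname{Var}\xi_\alpha)\frac n{\operatorname{Tr}\Sigma^2}.$$

*Both $|\mathbb E\xi_\alpha|$ and $1-\operatorname{Var}\xi_\alpha$ are of order $\alpha$, uniformly on $(0,1)$. As $\alpha\to0$ they are asymptotic to $2\alpha$ and $3\alpha$.*

**Proof:** See Appendix A. ∎

The term $k/p$ in (5) is therefore attained. For the chain graph with $\Sigma_{ij}=2^{-|i-j|}$, the non-edge $(1,3)$ receives the weight $(1+o_P(1))c_k/4\asymp k/p$ once $k/p\gg\delta_k$.

We can also compare marginal and conditional networks. Theorem 1 gives $\hat\Sigma_k=\Sigma-b_k\Sigma^2+O(\delta_k+k/p)$ entrywise. For $k\le n/2$ and $\ell\asymp\ln p$, the orders are as follows.

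| Target | Bias | Bias reaches the sampling error at |
|---|---|---|
| Off-diagonal of $\Sigma$ | $k/\sqrt{np}$ | $k\asymp\sqrt{p\ln p}$ |
| Off-diagonal of $\Omega$ | $k/p$ | $k\asymp p\sqrt{\ln p/n}$ |

For example, let $p=n^{3/2}$ and remove half of the components. The covariances acquire a bias of order $n^{-1/4}$, while the edges are still estimated at rate $\sqrt{\ln p/n}$.

### 3.3 Removing the bias

Since $h_k$ is computed from the data, it can be inverted.

> **Procedure 1** (Debiased PCA+GGM)
>
> **Input:** $\hat\Sigma_k$ and the eigenvalues $\lambda_1,\dots,\lambda_n$.
>
> **Output:** estimates $\tilde\Sigma_k$ and $\tilde\Omega_k$.
>
> 1. Soft-threshold every entry of $\hat\Sigma_k$ at level $C_1\delta_k$, giving $\tilde H$.
> 2. Starting from $A=\tilde H$, iterate $A\leftarrow\tilde H+A-h_k(A)$. Call the limit $\tilde\Sigma_k$.
> 3. Set $\tilde\Omega_k=\mathrm{CLIME}(\tilde\Sigma_k,6\kappa C_1\delta_k)$.

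**Theorem 4.** *If $C_0$ is large enough, then on the event of Theorem 1 and for the same $k$, the iteration converges geometrically and*

$$\|\tilde\Sigma_k-\Sigma\|_\infty+\|\tilde\Omega_k-\Omega\|_\infty\le C\sqrt{\frac{\ell}{n-k}}.$$

**Proof:** Step 2 is a contraction in two norms. See Appendix A. ∎

The retained components are functions of all $n$ observations, so they could conceivably be more informative than $n-k$ observations. The next result rules this out.

**Theorem 5.** *There are absolute constants $c\in(0,1/2]$ and $p_0$ with the following property. Let $p\ge p_0$, $0\le k<n<p$, $M=0$, and*

$$\Omega^{(j)}=I+\theta(e_{2j-1}e_{2j}^\top+e_{2j}e_{2j-1}^\top),\quad 1\le j\le p/2,\qquad \theta=c\min\Big\{1,\sqrt{\frac{\ln p}{n-k}}\Big\}.$$

*Every estimator based on $(X_k,\lambda_1,\dots,\lambda_n)$ returns the wrong graph with probability at least $1/2$ under some $\Omega^{(j)}$. Consequently, every such estimator of $\Omega$ has entrywise error at least $\theta/2$ with probability at least $1/2$ under some $\Omega^{(j)}$.*

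**Proof:** We combine Fano's inequality with the logarithmic Sobolev inequality on the rotation group. See Appendix A. ∎

These matrices satisfy (2) with $\kappa=2$. Hence, for $\kappa\ge2$ and $\mu=O(\ln p)$, both the rate in Theorem 4 and the requirement $n-k\gtrsim\ln p$ are optimal up to constants.

### 3.4 Tuning parameter selection

When $p\gg n$, the results favor a generous rank. With Procedure 1, any $k\in[r,n/2]$ gives the same rate as $k=r$. Without debiasing, this remains true for the edges as long as $k\lesssim p\sqrt{\ell/n}$. Theorems 1, 2 and 4 hold simultaneously in $k$, so the rank may be chosen from the same data. The theoretical values of the other tuning parameters require upper bounds on $\kappa$ and $\mu$.

## 4 Conclusion

For high-dimensional Gaussian data, removing $k$ principal components has two costs. The first is the loss of $k$ observations, which is unavoidable. The second is an edge bias of order $k/p$, which can be removed using the eigenvalues.

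We have not optimized the constants or run numerical experiments, so we make no claim about moderate ratios such as $p/n=3$. Open directions include the smallest admissible $p/n$, non-Gaussian data, and replacing the bound on $\|\Sigma\|_{L_1}$ by a spectral bound.

## Appendix A: Proofs

**Proof outline:** Lemmas 1–3 approximate a resolvent near the real axis. Lemmas 4 and 5 integrate the approximation up to a sharp cut. The theorems then follow.

We condition on $M$, and "w.h.p." means with probability at least $1-C/p$. Put

$$\sigma_j=\operatorname{Tr}\Sigma^j,\qquad w=\sqrt{n\sigma_2}=n/\gamma=\sigma_2\gamma,\qquad \rho=7\gamma .$$

We take $B$ and $p/n$ large, and $n\ge B\ell$. Then $\rho\le1/(8\kappa)$, $\eta\gamma\asymp B\ell$ and $1\le\eta\le\sqrt{np}$. The constants in Lemmas 1–4 do not depend on $B$.

Let $x_j$ be the columns of $X$. For $z=u+\mathrm iy$, define

$$K=XX^\top,\quad G=(K-z)^{-1},\quad W=(I+K/p)^{1/2},\quad T=X^\top GX,\quad F=q(\Omega+qI)^{-1}.$$

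Thus $q=\operatorname{Tr}G$. Define $G_i,W_i,q_i$ in the same way from $K_i=K-x_ix_i^\top$. The standard rank-one bound gives $|q-q_i|\le1/y$. On the rectangle

$$\mathcal R=\{u+\mathrm iy:\ -p\le u\le3\kappa p,\ \eta\le y\le p\}$$

we have $\|W^2G\|_2,\|W_i^2G_i\|_2\le C/y$, whatever the size of $M$.

Put $\zeta_i=X\Omega e_i$ and $D_{ij}=\zeta_i^\top G_ix_j-I_{ij}q$. Substituting $G=G_i-G_ix_ix_i^\top G$ into $(\Omega T)_{ij}=\zeta_i^\top Gx_j$ gives the exact identity

$$(\Omega+qI)(T-F)=D-\operatorname{diag}(D)\,T. \tag{6}$$

We also use the Hanson–Wright inequality. For a standard Gaussian vector $g$ and a fixed complex matrix $A$, it gives $|g^\top Ag-\operatorname{Tr}A|\le C(\sqrt L\|A\|_F+L\|A\|_2)$ with probability at least $1-Ce^{-L}$.

**Lemma 1.** *Let $\epsilon\in(0,1]$. If $p/n$ and $n/\ell$ exceed a constant depending on $\epsilon$ and $\kappa$, then $\|EE^\top-\sigma_1I\|_2\le(2+\epsilon)w$ with probability at least $1-1/p$.*

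**Proof:** We compare moments, in the spirit of Bandeira and van Handel (2016). By Wick's formula, $\mathbb E\operatorname{Tr}(EE^\top-\sigma_1I)^{2s}$ is a polynomial in $\sigma_2,\sigma_3,\dots$ with nonnegative coefficients depending only on $n$ and $s$. The variable $\sigma_1$ is absent because centering removes the pairings within a single factor.

Let $p'=\lceil\sigma_2/\kappa^2\rceil$. Then $\sigma_j\le p'\kappa^j$ for $j\ge2$. The moment is therefore at most that of $\kappa(ZZ^\top-p'I)$, where $Z$ is an $n\times p'$ standard Gaussian matrix.

The singular values of $Z$ lie within $\sqrt n+v$ of $\sqrt{p'}$ with probability at least $1-2e^{-v^2/2}$ (Davidson and Szarek, 2001). So the moment is at most $nR^{2s}$, where

$$R=2\kappa\sqrt{p'}(\sqrt n+C\sqrt s)+C(n+s).$$

Take $s=\lceil4\ell/\epsilon\rceil$. By Markov's inequality, the norm exceeds $e^{\epsilon/4}R$ with probability at most $ne^{-2\ell}\le1/p$. Under the hypotheses, $e^{\epsilon/4}R\le(2+\epsilon)w$. ∎

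From now on we work on the w.h.p. event where Lemma 1 holds with $\epsilon=1$ and $\max_j\|Ee_j\|_2^2\le Cn$. In particular, $\lambda_{r+1}\le\|E\|_2^2\le2\kappa p$.

Both $K$ and $EE^\top$ are positive semidefinite perturbations of $E(I-\Pi)E^\top$ of rank at most $r$. Their eigenvalue counting functions thus differ by at most $r$. With $q_E=\operatorname{Tr}(EE^\top-z)^{-1}$, this gives

$$|q-q_E|\le\pi r/y. \tag{7}$$

**Lemma 2.** *For all $i,j$, we have $\|W_i^{-1}Me_j\|_2\le C\sqrt\mu$ and $\|W_i^{-1}x_j\|_2\le C\sqrt n$. Moreover, fix $i$ and $L\ge\ell$, and let $A=\phi(K_i)$, where the complex function $\phi$ may depend on $K_i$. Outside an event of probability $Cpe^{-L}$,*

$$\max_j|\zeta_i^\top Ax_j-I_{ij}\operatorname{Tr}A|\le C\sqrt L\Big(\|A\|_F+\max_{l\ne i}\|W_iAx_l\|_2\Big)+CL\|W_i^2A\|_2 .$$

**Proof:** Put $v=\Pi e_j-\Pi_{ij}(1-\Pi_{ii})^{-1}(I-\Pi)e_i$. Then $Mv=Me_j$ and the $i$-th coordinate of $v$ vanishes. Also $\|v\|_2\le3\sqrt{\mu/p}$, because $\Pi_{ii}\le\mu/p\le1/2$. Since $Xv$ does not involve $x_i$, we have $\|W_i^{-1}Xv\|_2\le\sqrt p\|v\|_2$. Now $Me_j=Xv-Ev$ gives the first claim, and $x_j=Ee_j+Me_j$ gives the second.

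The vector $E\Omega e_i$ is uncorrelated with $Ee_l$ for $l\ne i$. Hence $\zeta_i=\Omega_{ii}^{1/2}g+d$, where $g\sim N(0,I_n)$ is independent of $(x_l)_{l\ne i}$ and $d=M\Omega e_i$. By the first claim, $\|W_i^{-1}d\|_2\le C\sqrt\mu$.

For $j\ne i$, apply the conditional Gaussian tail bound to $g^\top Ax_j$, and use $|d^\top Ax_j|\le C\sqrt\mu\|W_iAx_j\|_2$.

For $j=i$, write $x_i=\Omega_{ii}^{-1}(\zeta_i-\sum_{l\ne i}\Omega_{il}x_l)$. The sum is covered by the previous case and (2). The remaining term is

$$\Omega_{ii}^{-1}\zeta_i^\top A\zeta_i=g^\top Ag+2\Omega_{ii}^{-1/2}g^\top Ad+\Omega_{ii}^{-1}d^\top Ad .$$

Hanson–Wright handles $g^\top Ag-\operatorname{Tr}A$. With the stated probability, the other two terms are at most $C(\sqrt{L\mu}+\mu)\|W_i^2A\|_2$. ∎

The next lemma uses the continuity method familiar from local laws (Knowles and Yin, 2017).

**Lemma 3.** *W.h.p., $|q|\le\rho$ and $\max_i|q_i|\le\rho$ whenever $y\ge\eta$, and throughout $\mathcal R$,*

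$$\|T\|_\infty\le C\gamma,\qquad \|D\|_\infty+\|T-F\|_\infty\le C\Psi,\qquad \Psi^2:=\frac{\ell\operatorname{Im}q}y+\frac{\ell\gamma}p+\frac{\ell^2}{y^2}\le\frac{C\gamma^2}B. \tag{8}$$

*If $M=0$, then also, for all $a\le n$ and $z\in\mathcal R$,*

$$1/G_{aa}=\sigma_1-z-\sigma_2q+O\big(w(B^{-1/2}+\gamma)\big). \tag{9}$$

**Proof:** Apply Lemma 2 with $A=G_i(z)$ and $L=C\ell$, for all $i$ and all $z$ in a $p^{-4}$-net of $\mathcal R$. Bound its last term by $C\ell/y$. Both sides are $Cp^2$-Lipschitz in $z$, since $\|W_i^{-1}x_j\|_2\le C\sqrt n$ and $\|W_i^2G_i^2\|_2\le C$. So w.h.p. the inequality holds throughout $\mathcal R$.

Call $z\in\mathcal R$ *good* if $|q|\le\rho$ and $\|T\|_\infty\le1/2$.

*Step 1: (8) holds at good points.* At such a point,

$$\|(\Omega+qI)^{-1}\|_{L_1}\le2\kappa,\qquad \|F\|_\infty\le C\gamma,\qquad 0\preceq\operatorname{Im}F\preceq4\kappa(\operatorname{Im}q)I. \tag{10}$$

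Let $\Delta=\|T-F\|_\infty$. By (6), $\Delta\le3\kappa\|D\|_\infty$. The Sherman–Morrison identity gives

$$G_ix_l=Gx_l+\frac{T_{il}}{1-T_{ii}}Gx_i, \tag{11}$$

where the fraction has modulus at most one. The spectral theorem and (10) give

$$\|WGx_j\|_2^2=\Big(1+\frac up\Big)\frac{\operatorname{Im}T_{jj}}y+\frac{\operatorname{Re}T_{jj}}p\le C\frac{\operatorname{Im}q+\Delta}y+\frac{C\gamma}p .$$

By (11) and $W_i^2\preceq W^2$, the same bound holds for $\|W_iG_ix_l\|_2^2$. Also $\|G_i\|_F^2\le\operatorname{Im}q/y+1/y^2$. Lemma 2 now yields $\|D\|_\infty\le C\Psi+C\sqrt{\Psi\Delta}$, so $\Delta+\|D\|_\infty\le C\Psi$. The rest of (8) follows from $\ell/y\le C\gamma/B$.

*Step 2: (9) holds at good points when $M=0$.* Let $\varepsilon_a$ be row $a$ of $E$, and let $T^{[a]}$ be $T$ computed without that row. The Schur complement formula reads

$$1/G_{aa}=\|\varepsilon_a\|_2^2-z-\varepsilon_a^\top T^{[a]}\varepsilon_a .$$

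Since $T=I+z(E^\top E-z)^{-1}$, the difference $T-T^{[a]}$ has rank at most one and norm at most $Cp/y$. Moreover, $\|T\|_2\le Cp/y$ and $\|T\|_F\le Cp\sqrt{\operatorname{Im}q/y}$. Hanson–Wright and the same net argument give, w.h.p. and uniformly in $a$ and $z$,

$$1/G_{aa}=\sigma_1-z-\operatorname{Tr}(\Sigma T)+O(\sqrt{p\ell}+p\Psi).$$

At a good point, Step 1 gives $\operatorname{Tr}(\Sigma T)=\sigma_2q+O(p\Psi+p\gamma^2)$. This proves (9) there.

*Step 3: all points are good.* First let $M=0$. Consider the closed subset of $\mathcal R$ on which $|q|\le6\gamma$ and $\|T\|_\infty\le1/2$. It contains $z=\mathrm ip$, where $|q|\le n/p$ and

$$\|T\|_\infty\le\max_j\|W^{-1}x_j\|_2^2\,\|W^2G\|_2\le Cn/p.$$

Both defining inequalities are strict on this subset. For $T$, this follows from Step 1. For $q$, if $|z-\sigma_1|\ge4w$, then Lemma 1 gives $|q|\le n/w=\gamma$. If $|z-\sigma_1|<4w$ and $|q|=6\gamma$, then (9) gives $|1/G_{aa}|\ge6w-4w-w=w$ for all $a$. This forces $|q|\le\gamma$, a contradiction.

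The subset is thus relatively open, and so equals $\mathcal R$. Points outside $\mathcal R$ with $y\ge\eta$ satisfy $|z-\sigma_1|\ge4w$. Hence $|q_E|\le6\gamma$ whenever $y\ge\eta$.

For general $M$, (7) gives $|q|,|q_i|\le6\gamma+(\pi r+1)/\eta\le\rho$. The same connectedness argument, applied to $\|T\|_\infty$ alone, finishes the proof. ∎

**Lemma 4.** *Let $\nu$ be a finite positive measure, $f(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$, and $z_0=t+\mathrm iy$ with $y>0$. Write $\nu_t=\nu((-\infty,t])$. Then*

$$\Big|\nu_t-\frac1\pi\int_{-\infty}^t\operatorname{Im}f(u+\mathrm iy)\,du\Big|\le Cy|f(z_0)|,\qquad \int\frac{d\nu(\lambda)}{|\lambda-z_0|}\le2|f(z_0)|+2\sqrt{\frac{\nu_t|f(z_0)|}y}.$$

**Proof:** Put $v=(\lambda-t)/y$. We have

$$\Big|\frac12-\frac{\arctan v}\pi-1_{\{v\le0\}}-\frac v{\pi(1+v^2)}\Big|\le\frac C{1+v^2}.$$

The $\nu$-integrals of $v/(1+v^2)$ and $1/(1+v^2)$ are $y\operatorname{Re}f(z_0)$ and $y\operatorname{Im}f(z_0)$. This proves the first claim. For the second, integrate

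$$\frac1{|\lambda-z_0|}\le\frac{(\lambda-t)+y}{|\lambda-z_0|^2}+\frac{2\cdot1_{\{\lambda\le t\}}}{|\lambda-z_0|}$$

and apply Cauchy–Schwarz to the last term. ∎

Now fix $B$. For $0\le t\le2\kappa p$, define

$$J_t[f]=\frac1\pi\int_{-p}^t\operatorname{Im}f(u+\mathrm i\eta)\,du,\qquad N_t=\#\{a:\lambda_a\le t\},\qquad S_t=\sum_{\lambda_a\le t}\lambda_av_av_a^\top .$$

Apply Lemma 4 at $t$ and at $-p$ to the eigenvalue counting measures of $K$ and $K_i$, and to the spectral measures of $K$ at the vectors $x_i\pm x_j$. With Lemma 3 and interlacing, this gives

$$\|S_t-J_t[T]\|_\infty+|N_t-J_t[q]|\le C\ell,\qquad J_t[q_i]\le N_t+C\ell. \tag{12}$$

The main estimate follows. Its error depends on $N_t$ rather than $n$, which requires cancellation in the terms of (6) that are linear in $D$.

**Lemma 5.** *W.h.p., $\|S_t-J_t[F]\|_\infty\le C\sqrt{\ell(N_t+\ell)}$ for all $t\in[0,2\kappa p]$.*

**Proof:** First let $t$ be an integer, and put $Y=\ell+N_t+\max_j(S_t)_{jj}$.

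*Step 1: linear terms.* Fix $i$ and an integer $s\ge0$, and set $\phi(\lambda)=J_t[q_i(z)^s/(\lambda-z)]$. This function depends only on $K_i$, and

$$J_t\big[q_i^s(\zeta_i^\top G_ix_j-I_{ij}q_i)\big]=\zeta_i^\top\phi(K_i)x_j-I_{ij}\operatorname{Tr}\phi(K_i). \tag{13}$$

Let $\mathcal P(u)=\eta/(\pi(u^2+\eta^2))$ and $\mathcal Q(u)=u/(\pi(u^2+\eta^2))$. Let $\psi_1,\psi_2$ be the real and imaginary parts of $q_i(u+\mathrm i\eta)^s1_{[-p,t]}(u)$. Then

$$\phi=\mathcal P*\psi_1+\mathcal Q*\psi_2=\mathcal P*(\psi_1+\mathcal H\psi_2),$$

where the Hilbert transform $\mathcal H$ is an isometry of $L^2(\mathbb R)$. We have $|\psi_1|\le\rho^s$ and $|\psi_2|\le s\rho^{s-1}\operatorname{Im}q_i$. By (12),

$$\int\psi_2^2\le Cs^2\rho^{2s-1}Y,\qquad \int|\psi_2|\le Cs\rho^{s-1}\min(Y,n)\le Cs\rho^s\sqrt{pY}.$$

Let $\nu$ be either the eigenvalue counting measure of $K_i$, or its spectral measure at $x_l$ for some $l\ne i$. In the second case, (11) gives $\operatorname{Im}x_l^\top G_ix_l\le2\operatorname{Im}(T_{ll}+T_{ii})$. In both cases, therefore,

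$$\mathcal P*\nu\le C\gamma\ \text{ on }[-p,3\kappa p],\qquad \int_{-p}^t\mathcal P*\nu\le CY,\qquad \int_{\lambda>3\kappa p}\frac{d\nu}\lambda\le1 .$$

The last bound uses $n\le p$ in the first case and $x_lx_l^\top\preceq K_i$ in the second.

Let $\nu'$ be the restriction of $\nu$ to $[0,3\kappa p]$. The function $\mathcal P*\nu'$ attains its maximum on that interval, so it is at most $C\gamma$ everywhere. Jensen's inequality gives

$$\int\phi^2\,d\nu'\le2\int\big(\psi_1^2+(\mathcal H\psi_2)^2\big)(\mathcal P*\nu')\le C(s+1)^2\rho^{2s}Y .$$

Cauchy–Schwarz gives

$$|\phi|\le\rho^s+C\Big(\frac1\eta\int\psi_2^2\Big)^{1/2}\le C(s+1)\rho^s\sqrt{Y/\ell}.$$

For $\lambda>3\kappa p$ we have $\lambda-t\ge\lambda/3$. Since $\eta\le C\sqrt{pY}$,

$$|\phi(\lambda)|\le\frac C\lambda\Big(\rho^s\eta+\int|\psi_2|\Big)\le C(s+1)\rho^s\frac{\sqrt{pY}}\lambda .$$

These three estimates show that $A=\phi(K_i)$ satisfies

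$$\|A\|_F+\max_{l\ne i}\|W_iAx_l\|_2+\sqrt\ell\,\|W_i^2A\|_2\le C(s+1)\rho^s\sqrt Y.$$

Apply Lemma 2 with $L=5(s+1)\ell$, and take a union bound over $s$, $i$ and integer $t$. W.h.p., (13) is at most $C(s+1)^2\rho^s\sqrt{\ell Y}$ in modulus for all these indices and all $j$.

*Step 2: remainders.* Let $\Gamma$ be the polygonal path through $-p+\mathrm i\eta$, $-p+\mathrm ip$, $t+\mathrm ip$ and $t+\mathrm i\eta$. For $f$ analytic on $\mathcal R$, Cauchy's theorem gives $|J_t[f]|\le\int_\Gamma|f|\,|dz|$.

The function inside $J_t$ in (13) differs from $q^sD_{ij}$ by

$$(q^s-q_i^s)D_{ij}+I_{ij}q_i^s(q_i-q).$$

This is at most $C(s+1)\rho^s/y$ in modulus. As $\int_\Gamma|dz|/y\le C\ln p$, we obtain

$$|J_t[q^sD_{ij}]|\le C(s+1)^2\rho^s\sqrt{\ell Y}. \tag{14}$$

Next, $\operatorname{Im}q/y=\sum_a|\lambda_a-z|^{-2}$. Its integral over the first two sides of $\Gamma$ is at most $Cn/p$. Over the third side it is at most $C\sum_a|\lambda_a-t-\mathrm i\eta|^{-1}$, which Lemma 4 bounds by $C(1+\sqrt{N_t/\ell})$. The other two terms of $\Psi^2$ integrate to at most $C\ell$. Hence

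$$\int_\Gamma\Psi^2\,|dz|\le C\sqrt{\ell Y}. \tag{15}$$

*Step 3: conclusion.* By (6),

$$T-F=(\Omega+qI)^{-1}\big(D-\operatorname{diag}(D)F\big)-(\Omega+qI)^{-1}\operatorname{diag}(D)(T-F).$$

The last term is $O(\Psi^2)$ entrywise, so (15) controls its contribution to $J_t$. In the first term, expand

$$(\Omega+qI)^{-1}=\sum_{s\ge0}(-q)^s\Sigma^{s+1},\qquad F=-\sum_{s\ge1}(-q)^s\Sigma^s.$$

By (2) and (14), its contribution is at most $C\sum_s(s+1)^3(\kappa\rho)^s\sqrt{\ell Y}$. Thus $\|J_t[T-F]\|_\infty\le C\sqrt{\ell Y}$.

Now (10) and (12) give $Y\le C(N_t+\ell)+C\sqrt{\ell Y}$, so $Y\le C(N_t+\ell)$. For non-integer $t$, replacing $t$ by $\lfloor t\rfloor$ changes $J_t[T-F]$ by $O(\gamma)$ and does not increase $N_t$. A final use of (12) proves the lemma. ∎

**Proof of Theorem 1:** Take $t=\lambda_{k+1}$, which is at most $2\kappa p$ because $k\ge r$. Then $N_t=m$ and $S_t=m\hat\Sigma_k$. We have

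$$J_t[F]=\sum_{j\ge1}(-1)^{j-1}J_t[q^j]\,\Sigma^j,\qquad |\operatorname{Im}q^j|\le j\rho^{j-1}\operatorname{Im}q .$$

By (12), $J_t[q]=m+O(\ell)$. For $j\ge2$, the range $u<-p$ in (3) gives

$$|J_t[q^j]-ma_j|\le j\rho^{j-1}n\eta/p\le Cj\rho^{j-1}\ell.$$

Lemma 5 now gives the first claim.

For $j\ge2$, Cauchy's theorem gives $\int_{\mathbb R}q(u+\mathrm i\eta)^jdu=0$. Up to sign, the integral in (3) may thus be taken on either side of $t$. Since $\pi^{-1}\operatorname{Im}q$ has total integral $n$, Lemma 4 gives

$$m|a_j|\le j\rho^{j-1}\big(\min(k,m)+C\ell\big).$$

Treating $m\ge n/2$ and $\ell\le m<n/2$ separately gives the second claim. ∎

**Proof of Theorem 2:** We first recall the argument of Cai et al. (2011, Theorem 6). Let $H$ be symmetric with $\|H^{-1}\|_{L_1}\le2\kappa$, and let $\tau\ge2\kappa\|S-H\|_\infty$. Then

$$\|\mathrm{CLIME}(S,\tau)-H^{-1}\|_\infty\le4\kappa\tau. \tag{16}$$

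Indeed, $H^{-1}$ is feasible and the program separates over columns, so the minimizer has $\|\Theta\|_{L_1}\le2\kappa$. The bound follows from

$$\Theta-H^{-1}=H^{-1}\big[(S\Theta-I)+(H-S)\Theta\big],$$

and symmetrization preserves it.

Put $\beta=(k+\ell)/n\le1$ and write $H=h_k(\Sigma)=\Sigma(I-U)$. By Theorem 1, in the $L_1$ norm,

$$U=O(\beta\gamma),\qquad U=a_2\Sigma-a_3\Sigma^2+O(\beta\gamma^3),\qquad U^2=a_2^2\Sigma^2+O(\beta\gamma^3).$$

For large $C_0$, the Neumann series gives $\|H^{-1}\|_{L_1}\le2\kappa$ and

$$H^{-1}=\Omega+a_2I+(a_2^2-a_3)\Sigma+O(\beta\gamma^3).$$

Apply (16). The stated bounds follow from $\beta\gamma^2\asymp(k+\ell)/p$ and $\ell/p\le\delta_k$. ∎

**Proof of Theorem 3:** Choose $B'\to\infty$ with $B'\ell=o(\min(k,m))$, and put $\eta'=B'\ell\sqrt{p/n}$. We work on the events of Lemma 3 for $B$ and $B'$, applied to both $X$ and $E$, and on that of Lemma 1 with $\epsilon\to0$ slowly. The remaining argument is deterministic. Passing to subsequences, we may assume $\alpha\to\alpha_0\in[0,1]$.

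*Step 1: the semicircle approximation.* Put $\xi=(z-\sigma_1)/w$ and $\tilde q=q_E/\gamma$. Let $g(\xi)$ be the Stieltjes transform of the semicircle law, so that $g^2+\xi g+1=0$ and $|g|\le1$.

Consider $|\operatorname{Re}\xi|\le3$ and $\eta'/w\le\operatorname{Im}\xi\le5$. Wherever $|\tilde q-g|\le1/2$, we have $|\xi+\tilde q|\ge1/2$. Inverting (9) and averaging over $a$ then gives

$$|\tilde q-g|\,|\tilde q-1/g|=|\tilde q^2+\xi\tilde q+1|\le\epsilon_n,$$

for a sequence $\epsilon_n\to0$ that does not depend on $\xi$.

At $\operatorname{Im}\xi=5$, both $|\tilde q|$ and $|g|$ are at most $1/5$, so $|\tilde q-g|<\sqrt{\epsilon_n}$. Moving down a vertical line decreases $|g-1/g|=|\xi^2-4|^{1/2}$. While this exceeds $3\sqrt{\epsilon_n}$, continuity keeps $|\tilde q-g|<\sqrt{\epsilon_n}$. Afterwards, the displayed bound and continuity keep $|\tilde q-g|\le4\sqrt{\epsilon_n}$.

Using (7), $\eta'/w\to0$, and the continuity of $g$ up to the real axis, we obtain

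$$q(\sigma_1+w\xi+\mathrm i\eta')=\gamma\,\big(g(\xi)+o(1)\big)\quad\text{uniformly for }\xi\in[-3,3]. \tag{17}$$

*Step 2: the coefficients.* Let $\varpi$ be the measure $\pi^{-1}\operatorname{Im}q(u+\mathrm i\eta')\,du$, written in the variable $\xi=(u-\sigma_1)/w$. Let $\xi_*$ correspond to $u=\lambda_{k+1}$. This measure has total mass $n$ and three further properties.

- By (17), $\varpi/n$ converges to the semicircle law.
- By Lemma 4, $\varpi((-\infty,\xi_*])=m+O(B'\ell)$.
- By Lemma 1 and interlacing, its mass outside $[-2-\epsilon,2+\epsilon]$ is at most $2r+CB'\ell/\epsilon=o(\min(k,m))$, for each fixed $\epsilon>0$.

Shift the contour in (3) from height $\eta$ to $\eta'$. For $j=2,3$, this gives

$$ma_j+O(B'\ell\gamma^{j-1})=\int_{\xi\le\xi_*}\frac{\operatorname{Im}q^j}{\operatorname{Im}q}\,d\varpi=-\int_{\xi>\xi_*}\frac{\operatorname{Im}q^j}{\operatorname{Im}q}\,d\varpi. \tag{18}$$

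The integrands are $q+\bar q$ and $q^2+|q|^2+\bar q^2$. After division by $\gamma^{j-1}$ they are bounded on $\mathbb R$. By (17), they converge uniformly on $[-3,3]$ to continuous functions, which equal $-\xi$ and $\xi^2-1$ on $[-2,2]$.

If $\alpha_0>0$, the normalized restriction of $\varpi$ to $\xi\le\xi_*$ converges to the law of $\xi_{\alpha_0}$, where we set $\xi_1=-2$. So $a_2/\gamma\to-\mathbb E\xi_{\alpha_0}$ and $a_3/\gamma^2\to\mathbb E\xi_{\alpha_0}^2-1$. It follows that $c_k/\gamma^2\to1-\operatorname{Var}\xi_{\alpha_0}$.

If $\alpha_0=0$, the normalized restriction to $\xi>\xi_*$ converges to a point mass at $2$. The last form of (18) gives $a_2\sim2\alpha\gamma$ and $a_3\sim-3\alpha\gamma^2$, so $c_k\sim3\alpha\gamma^2$. The semicircle law has mean zero and variance one, so likewise $-\mathbb E\xi_\alpha\sim2\alpha$ and $1-\operatorname{Var}\xi_\alpha\sim3\alpha$.

*Step 3: positivity.* By continuity, it remains to check that both limits are positive for $\alpha\in(0,1]$. Clearly $\mathbb E\xi_\alpha<0$. Let $x$ be the $(1-\alpha)$-quantile. If $x\le0$, then $\xi_\alpha$ is either constant or has a density on an interval of length at most $2$. Its variance is then below one. If $0<x<2$, then

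$$\int_{-2}^x(1-\xi^2)\sqrt{4-\xi^2}\,d\xi=\tfrac14x(4-x^2)^{3/2}>0,$$

so $\mathbb E\xi_\alpha^2<1$. ∎

**Proof of Theorem 4:** Let $e(A)=h_k(A)-A$, and let $\mathcal B$ be the set of symmetric matrices with $\|A\|_{L_1}\le3\kappa$. For large $C_0$, Theorem 1 gives $\sum_{j\ge2}j|a_j|(3\kappa)^{j-1}\le1/3$. Telescoping each difference of powers shows that $e$ is $1/3$-Lipschitz on $\mathcal B$, in both $\|\cdot\|_{L_1}$ and $\|\cdot\|_\infty$. In particular, $\|e(A)\|_{L_1}\le\kappa$ on $\mathcal B$.

Put $H=h_k(\Sigma)$. Soft-thresholding gives $|\tilde H_{ij}|\le|H_{ij}|$ and $\|\tilde H-H\|_\infty\le2C_1\delta_k$. Hence $\|\tilde H\|_{L_1}\le2\kappa$, and $A\mapsto\tilde H-e(A)$ is a contraction of $\mathcal B$ into itself. Since $\Sigma=H-e(\Sigma)$, its fixed point satisfies

$$\|\tilde\Sigma_k-\Sigma\|_\infty\le2C_1\delta_k+\tfrac13\|\tilde\Sigma_k-\Sigma\|_\infty.$$

So $\|\tilde\Sigma_k-\Sigma\|_\infty\le3C_1\delta_k$. Applying (16) with $\Sigma$ in place of $H$ completes the proof. ∎

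**Proof of Theorem 5:** Constants here are absolute. Fix $j$ and put $\Delta=\Omega^{(j)}-I$.

Take the singular value decomposition of $X$ with random signs, and complete $v_1,\dots,v_n$ uniformly to $V\in SO(p)$. The left singular vectors are Haar distributed and independent of $(\lambda,V)$. The law of $\lambda=(\lambda_a)$ does not depend on $j$, because the $\Omega^{(j)}$ are orthogonally similar. Given $\lambda$, the density of $V$ with respect to Haar measure is

$$f(V)\propto\exp\Big(-\frac12\sum_{a\le n}\lambda_av_a^\top\Delta v_a\Big).$$

Condition on $\lambda$ with $\lambda_1\le18p$, which holds with probability at least $1-e^{-p/2}$. All the information about $j$ is then in the retained columns $v_{k+1},\dots,v_n$. Their density is $\bar f(V)=\int f(VO)\,dO$, where $O$ ranges over the copy of $SO(p-m)$ that rotates the other columns. Let $\mathcal K=\int\bar f\ln\bar f$, which is finite.

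The logarithmic Sobolev inequality on $SO(p)$ with the Hilbert–Schmidt metric (Meckes, 2019, Theorem 5.16) gives

$$\mathcal K\le\frac Cp\int\frac{|\nabla\bar f|^2}{\bar f}.$$

Let $\nabla'$ be the part of the gradient along rotations of column pairs $(a,b)$ with at least one retained index. We have $\nabla\bar f=\nabla'\bar f$, and the span of these directions is invariant under conjugation by $O$. So $|\nabla\bar f|(V)\le\int|\nabla'f|(VO)\,dO$. By Cauchy–Schwarz,

$$\int\frac{|\nabla\bar f|^2}{\bar f}\le\mathbb E_f|\nabla'\ln f|^2 .$$

Set $\lambda_b=0$ for $b>n$. The derivative of $\ln f$ along the unit rotation of the pair $(a,b)$ has modulus $|\lambda_a-\lambda_b|\,|v_a^\top\Delta v_b|/\sqrt2$. Therefore

$$|\nabla'\ln f|^2\le\lambda_1^2\sum_{k<a\le n}\|\Delta v_a\|_2^2=\lambda_1^2\theta^2(R_{2j-1}+R_{2j}),\qquad R_i=\sum_{k<a\le n}(e_i^\top v_a)^2 .$$

Under Haar measure, the product of $R_i$ and an independent $\chi^2_p$ variable is $\chi^2_m$. Jensen's inequality gives $\mathbb E_{\rm Haar}\,e^{pR_i/4}\le2^{m/2}$. The variational formula for relative entropy then gives $p\,\mathbb E_fR_i\le4\mathcal K+2m$. Combining these bounds,

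$$\mathcal K\le C\theta^2(\mathcal K+m).$$

For small $c$, this implies $\mathcal K\le2C\theta^2m\le(\ln p)/8$. By Fano's inequality, the conditional error probability averaged over $j$ is at least

$$1-\frac{(\ln p)/8+\ln2}{\ln\lfloor p/2\rfloor}\ge\frac34$$

for large $p$. Removing the conditioning leaves at least $1/2$. Finally, an estimate with entrywise error below $\theta/2$ identifies $j$, which gives the second claim. ∎
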